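# On the Number of Causal Models with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence reveals a causal graph only up to Markov equivalence. For acyclic graphs, the number of equivalence classes is known asymptotically. When feedback loops are allowed, there are $2^{n(n-1)}$ graphs on $n$ nodes, and the number of classes was only known to lie between $2^{n^2/2}$ and $2^{n^2}$, up to lower-order terms in the exponent. In this paper, we show that it is asymptotic to a constant times the number of DAGs. Allowing feedback therefore multiplies the number of distinguishable models by a factor that converges to a finite constant, which we show is larger than $1$. We also describe a uniformly random class. With probability $1-2^{-\Omega(\log^2 t)}$, uniformly in $n$, all cycles of its members, all ancestors of these cycles and all disagreements between its members are confined to $t$ nodes. The proof rests on the fact that independent paths of length 2 make d-separation unlikely, so that too few separations survive to tell different feedback loops apart.

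## 1 Introduction

Linear structural equation models with feedback are described by directed graphs that may contain cycles. When the errors are independent and Gaussian, the conditional independences implied by the graph are its d-separations [13, 7]. A constraint-based method can thus recover only the *Markov equivalence class* of the graph. The number of classes is the size of the hypothesis space of such a method, and its logarithm is the number of bits the method can learn.

Let $a_n$ be the number of directed acyclic graphs (DAGs) on $n$ labeled nodes, and let $d_n$ be the number of their classes. The enumerations of Gillispie and Perlman [5] suggested that $d_n/a_n$ converges, and Schmid and Sly [12] proved this. We consider the number $c_n$ of classes of *all* directed graphs. To our knowledge, nothing was known about the leading term of $\log_2 c_n$ beyond the trivial bounds $n^2/2$ and $n^2$.

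Our starting point is an idea of Feigenbaum et al. [2]. In a random graph, the paths of length 2 between two nodes occur independently, and each of them must be blocked for the nodes to be d-separated. They use this to bound the running time and precision of discovery algorithms. We use it to count models: an edge into a feedback loop can be detected only through a separation that it would destroy, and usually there is no such separation. We show:

1. The ratio $c_n/a_n$ converges to a positive constant, given by an explicit series. Hence $c_n=\Theta\big(n!\,2^{\binom n2}\rho^{-n}\big)$ with $\rho\approx1.488$ (Theorem 4).
2. The fraction of classes that contain a DAG converges to a limit strictly between $0$ and $1$ (Theorem 5).
3. In a uniformly random class, feedback and ambiguity are confined to a bounded number of nodes at the start of the causal order (Theorem 6).
4. In contrast, almost all directed graphs belong to one class. The expected size of the class of a uniformly random graph is $(1-o(1))2^{n(n-1)}$ (Theorem 7).

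Section 1.1 reviews earlier work and Section 2 fixes terminology. Section 3 bounds the number of classes of graphs without a sink, which is the main step. Section 4 derives the four results, and Section 5 concludes. **Proofs not given in the text are in the appendix.**

### 1.1 Related Work

Robinson [11] and Stanley [14] counted DAGs; see also [1]. Steinsky [15] showed that a constant fraction of DAGs are alone in their class. Schmid and Sly [12] proved that $d_n/a_n$ converges and that the class size of a random DAG has superpolynomially decaying tails. Theorems 4 and 6 are counterparts of their results for cyclic graphs. Their method studies a uniformly random graph, which by Theorem 7 says nothing about a typical class in our setting. Our last step adapts Robinson's inclusion–exclusion argument from graphs to classes.

Spirtes [13] and Koster [7] established d-separation for cyclic linear models, and Spirtes observed that some cyclic graphs are equivalent to no DAG. Richardson gave a discovery algorithm [9] and characterized Markov equivalence [10]. The closest quantitative work is that of Jahn, Eberhardt and Schulman [6]. They note how little is known about the sizes of these classes, and prove that the expected class size of a uniformly random directed graph is $2^{\Omega(n)}$. Nonlinear models call for $\sigma$-separation instead [3]. Under that criterion every directed graph is equivalent to a DAG, so the counting question is specific to d-separation.

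## 2 Setup and Definitions

Unless we say otherwise, a *graph* $G=(V,E)$ is directed and has no self-loops. Cycles are allowed, including those of length 2. We write $Pa$ and $An$ for parents and ancestors, and $Fa(v)=Pa(v)\cup\{v\}$. Every node is its own ancestor and descendant.

A *sink* is a node without children. A set $W\subseteq V$ is *final* if no edge leaves it, and $G-W$ is the graph induced on $V\setminus W$. The *edges into* $W$ are all edges with head in $W$, including those inside $W$. A *sink component* is a strongly connected component that is final.

Logarithms are in base 2. We write $H$ for binary entropy, and use $\sum_{i\le pN}\binom Ni\le2^{H(p)N}$ for $p\le1/2$.

**Definition 1 (Markov equivalence).** Nodes $x,y$ are *d-separated* by $Z\subseteq V\setminus\{x,y\}$ if every path between them has a noncollider in $Z$ or a collider outside $An(Z)$. They are *inseparable* if no set d-separates them. Two graphs on $V$ are *equivalent* if they have the same d-separations. A *class* is an equivalence class of graphs.

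**Definition 2 (Moral graph).** For $X\subseteq V$, let $M_G(X)$ be the undirected graph on $V$ that joins two nodes whenever both lie in $Fa(v)$ for some $v\in X$.

We work with the following known criterion, which remains valid for cyclic graphs [8, 13, 7].

**Theorem 1.** *$Z$ d-separates $x$ and $y$ iff every path between them in $M_G(An(\{x,y\}\cup Z))$ meets $Z$.*

In particular, if $W$ is final, the d-separations of $G$ within $V\setminus W$ are those of $G-W$. The next lemma is also immediate from Theorem 1 (see [10]).

**Lemma 1.** *Nodes $x,y$ are inseparable iff they are joined in $M_G(An(\{x,y\}))$. Otherwise $An(\{x,y\})\setminus\{x,y\}$ d-separates them.*

Thus a sink is inseparable exactly from its parents. Two inseparable nodes with no edge between them have a common child that is an ancestor of one of them. We need two ways to certify equivalence.

**Lemma 2.** *Let $G$ and $G'$ have the same ancestor relation and differ only in the edges into one sink component $S$. If $M_G(An(S))=M_{G'}(An(S))$, then they are equivalent.*

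**Lemma 3.** *Let $W$ be final in $G$ and $G'$. If the edges into $W$ are the same and $G-W$ is equivalent to $G'-W$, then $G$ and $G'$ are equivalent.*

Finally, we recall the acyclic counts. Let $\rho=1.488\ldots$ be the smallest positive zero of $\phi(x)=\sum_{k\ge0}(-x)^k/(k!\,2^{\binom k2})$, and set $\Lambda_n=n!\,2^{\binom n2}\rho^{-n}$. Then
$$\Lambda_n=\binom n\ell\,2^{\ell(n-\ell)}\,\Lambda_\ell\,\Lambda_{n-\ell}.\tag{1}$$

**Theorem 2.** *(i) [11, 14, 1] We have $\sum_n a_nx^n/(n!\,2^{\binom n2})=1/\phi(x)$, and $\alpha_n:=a_n/\Lambda_n$ converges to a positive constant. (ii) [12] The ratio $d_n/a_n$ converges to a positive constant.*

We write $f_n=c_n/\Lambda_n$, with $c_0=1$.

## 3 Bounds on the Number of Classes without a Sink

We begin with the intuition. Suppose $v$ lies on a cycle and $u$ is an ancestor of $v$. The absence of the edge $u\to v$ can be detected only if some $w\in Fa(v)$ has no common child with $u$ in $An(v)$. Common children are paths of length 2, and almost all pairs have many of them. So only a few nodes can play the role of $w$, and they rarely suffice for all $u$ at once. To make this rigorous, we remove a small final set from the graph and treat the edges into it as random.

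### 3.1 Preliminaries

**Definition 3 (Weight).** Let $\mathcal G$ be a family of graphs on a set $V$ of $m$ nodes. Its *weight* $\mathrm{wt}(\mathcal G)$ is the number of classes that it meets, divided by $\Lambda_m$. Let
$$\mathcal G-W=\{G-W:\ G\in\mathcal G,\ W\text{ is final in }G\}.$$
The family is *$K$-bounded* if $\mathrm{wt}(\mathcal G-W)\le4^{|W|}K$ for every nonempty $W$.

If $\mathcal G$ is $K$-bounded, then so are its subfamilies, and $\mathcal G-W$ is $4^{|W|}K$-bounded.

**Lemma 4 (Peeling).** *Let each $G\in\mathcal G$ have a designated final set of size $\ell$. Suppose that for every $W$, the members $G$ with designated set $W$ satisfy:*

- *the graphs $G-W$ form a family of weight at most $4^\ell\omega$;*
- *those $G$ for which $G-W$ lies in any given class meet at most $\pi2^{\ell m}$ classes.*

*Then $\mathrm{wt}(\mathcal G)\le e^9\,\pi\,2^{\ell^2/2}\,\omega$.*

*Proof.* There are at most $\binom m\ell4^\ell\omega\Lambda_{m-\ell}\,\pi2^{\ell m}$ classes. By (1), the weight is at most
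$$\frac{4^\ell\omega\pi2^{\ell^2}}{\Lambda_\ell}=\omega\pi2^{\ell^2/2}\,\frac{(4\sqrt2\rho)^\ell}{\ell!},$$
and $4\sqrt2\rho<9$. ∎

By Lemma 3, we may always take $\pi=1$. More generally, suppose that the edges into $W$ always have some property. Then we may take $\pi$ to be the probability of that property when each possible edge into $W$ is included independently with probability $1/2$.

We also need two counting lemmas. Assign to each $u\in[N]$ a *row* $T(u)\subseteq[s]$. For $P\subseteq[N]$, the *$P$-profile* of the assignment consists of the rows of the nodes in $P$ and, for each $u\notin P$, the set $\{w\in P:T(w)\cap T(u)=\emptyset\}$.

**Lemma 5.** *Let $s$ be sufficiently large, $N\ge400s$ and $|P|\le\min\{N/2,\,2^{s/1000}\}$. Then there are at most $2^{sN-0.8s^2}$ $P$-profiles.*

**Lemma 6.** *Let $s$ be sufficiently large and $\log^2N\le s\le N$. Then at most $2^{sN-0.52s^2}$ undirected graphs on $[N]$ have an edge set that is a union of $s$ cliques.*

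### 3.2 Bounds

Throughout this subsection, $n$ exceeds a large absolute constant and $h=\log n$. In Lemmas 7–11, $\mathcal G$ is a $K$-bounded family on a set $V$ of $m\le n$ nodes. Our first bound concerns large sink components.

**Lemma 7.** *Let $s\ge h^2$. If every member of $\mathcal G$ has a sink component of size $s$, then*
$$\mathrm{wt}(\mathcal G)\le2^{-s^2/100}K.\tag{2}$$

*Proof.* Fix the component $S$ and the class of $G-S$. By Lemma 3 we may fix $G-S$ itself. The non-isolated nodes of $M_G(S)$ outside $S$ are the outside parents of $S$. So $M_G(S)$ determines the ancestor relation and $M_G(An(S))$, and by Lemma 2 it determines the class. It is a union of $s$ cliques. By Lemma 6, we can apply Lemma 4 with $\pi=2^{-0.52s^2}$ and $\omega=K$. ∎

Bounds of the form (2) let us find a final set of roughly any prescribed size.

**Lemma 8.** *Let $m\ge n/4$ and $h/1100\le L\le h^4$. Suppose that the conclusion of Lemma 7 holds for all $s>10L$ whenever the number of nodes is between $m-L$ and $m$. If no member of $\mathcal G$ has a final set with size in $[L,11L]$, then $\mathrm{wt}(\mathcal G)\le2^{-L^2/3}K$.*

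*Proof.* Let $W$ be a maximal final set of size $j<L$, possibly empty, and let $S$ be a sink component of $G-W$. Then $W\cup S$ is final and has size at least $L$. Its size therefore exceeds $11L$, and so $|S|>10L$. For fixed $W$, these graphs $G-W$ have weight at most
$$4^jK\sum_{s>10L}2^{-s^2/100}\le4^j\cdot2^{1-L^2}K.$$
Apply Lemma 4 with $\pi=1$ and sum over $j<L$. ∎

**Definition 4 (Tame graphs).** A pair of nodes is *weak* if it has fewer than $h^3$ common children. A node is *shallow* if it has at most $h^7$ descendants. A node is *thin* if it is not shallow and has fewer than $h^3$ shallow children. A graph is *tame* if:

- (T1) some set of at most $h^5$ nodes meets every weak pair;
- (T2) every set of at most $h/4$ shallow nodes has at least $\sqrt n$ common parents.

Condition (T1) says that all pairs outside a small set are linked by many paths of length 2. As in [2], we establish it by using the independence of these paths.

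**Lemma 9.** *Let $m\ge n/4$. If no member of $\mathcal G$ is tame, then $\mathrm{wt}(\mathcal G)\le2^{-h^5}K$.*

*Proof.* Consider the members that violate (T1). By Lemmas 7 and 8, after discarding weight $2^{-h^8/3}K$ we may assume that each has a final set $W$ of size $\ell\in[h^4,11h^4]$. Take a maximal collection of disjoint weak pairs outside $W$. Their nodes together with $W$ meet every weak pair, so there are at least $3\ell$ pairs in the collection.

Under random edges into $W$, disjoint pairs outside $W$ have independent $\mathrm{Bin}(\ell,1/4)$ numbers of common children in $W$. Hence we may take
$$\pi=\Big(n^2(\ell+1)^{h^3}(3/4)^\ell\Big)^{3\ell}\le2^{-\ell^2}.$$
By Lemma 4, these members have weight at most $e^9K\sum_{\ell\ge h^4}2^{-\ell^2/2}$.

Now let a set $Y$ violate (T2), and let $W$ be its set of descendants. Then $W$ is final and has size $1\le\ell\le h^8$. Under random edges into $W$, each outside node is a common parent of $Y$ independently, with probability at least $n^{-1/4}$. By the Chernoff bound and a union bound over $Y\subseteq W$, we may take $\pi=2^\ell\exp(-n^{3/4}/40)$. By Lemma 4, these members have weight at most $2^{-\sqrt n}K$. ∎

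Tameness extends Lemma 7 to components of logarithmic size.

**Lemma 10.** *If $m\ge n/3$, the conclusion of Lemma 7 holds for all $s\ge h/110$.*

*Proof.* Let $s<h^2$, and let $S$ be the sink component. By Lemmas 9 and 4, the members for which $G-S$ is not tame have weight at most $e^92^{s^2/2-h^5}K$.

For the others, fix $S$ and the class of $G-S$. By Lemma 3 we may assume that $G-S$ is a fixed tame graph $G_0$. Let $P$ consist of $S$ and a set given by (T1) for $G_0$.

Call $G$ *regular* if every pair outside $P$ has a common child in $G_0$ that is a parent of a node of $S$. At most $n^22^{-sh^3}2^{sm}\le2^{sm-s^2}$ choices of the edges into $S$ are not regular.

Define rows by $T(u)=\{v\in S:u\in Fa(v)\}$. In a regular graph, all nodes outside $P$ lie in $An(S)$ and are pairwise joined in $M_G(An(S))$. The rows of $P$ therefore determine $An(S)$, and the $P$-profile determines $M_G(An(S))$. By Lemmas 2 and 5, the regular graphs meet at most $2^{sm-0.8s^2}$ classes. Lemma 4 with $\pi=2^{1-0.8s^2}$ completes the proof. ∎

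The next lemma handles small loops, provided that thin nodes do not point into them.

**Lemma 11.** *Let $m\ge n/2$ and $h/1100\le\ell\le h/100$, and fix $X\subseteq V$ with $|X|\le h$. Suppose that each $G\in\mathcal G$ has no sink, and has a final set $W$ of size $\ell$ such that:*

- *no node of $X$ lies in $W$ or has a child in $W$;*
- *every thin node of $G-W$ lies in $X$.*

*Then $\mathrm{wt}(\mathcal G)\le2^{-\ell^2/6}K$.*

*Proof.* We first discard two kinds of members. Those for which $G-W$ is not tame have weight at most $e^92^{\ell^2/2-h^5}K$. For those in which every node of $W$ has at most $\ell/20$ parents in $W$, we may take $\pi=2^{-0.7\ell^2}$, since $H(1/20)<0.3$. Their weight is at most $e^92^{-0.2\ell^2}K$.

For the rest, fix $W$, the induced graph $G[W]$ and the class of $G-W$. By Lemma 3 we may assume that $G-W$ is a fixed tame graph $G_0$ whose thin nodes lie in $X$. Let $P$ be given by (T1) for $G_0$.

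Some node of $W$ has more than $\ell/20$ parents in $W$. Fix a sink component $S\subseteq W$ reachable from it, and a node $v\in S$. Since $G$ has no sink, $|S|\ge2$. Let $B$ be the set of ancestors of $v$ in $G[W]$. Then $S\subseteq B$ and $|B|>\ell/20$.

It remains to choose the edges from $V\setminus(W\cup X)$ to $W$. Choose them uniformly at random, and let $Q$ be the set of nodes of $P$ whose only child in $B$ is $v$. Consider three events.

- $E_1$: Some pair of nodes of $G_0$ outside $P$ has no common child in $Pa(v)$, or some node of $G_0$ that is neither shallow nor thin has no shallow child in $Pa(v)$. Here children and shallowness refer to $G_0$. We have $\mathbb P(E_1)\le2n^22^{h-h^3}$.
- $E_2$: $|Q|>h/4$. We have $\mathbb P(E_2)\le(h^52^{-\ell/20})^{h/4}\le2^{-\ell h/100}\le2^{-\ell^2}$.
- $E_3$: For some set $Y$ of at most $h/4$ shallow nodes of $G_0$, no common parent of $Y$ in $V\setminus(W\cup P\cup X)$ has exactly $B\setminus\{v\}$ as its children in $B$. By (T2), $\mathbb P(E_3)\le(n+1)^{h/4}(1-n^{-0.01})^{\sqrt n/2}$.

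Their union has probability at most $2^{1-\ell^2}$. We claim that if none of them occurs, then an edge from $V\setminus(W\cup X)$ to $W$ can be added without changing the class.

Each $w\in Q$ has a child in $W$, so it is not in $X$ and is not thin. If $w$ is shallow, put $y(w)=w$. Otherwise let $y(w)$ be a shallow child of $w$ in $Pa(v)$. In both cases $y(w)\in Pa(v)$ and $w\in Fa(y(w))$. As $E_2$ and $E_3$ fail, the nodes $y(w)$ have a common parent $u\notin W\cup P\cup X$ whose children in $B$ are exactly $B\setminus\{v\}$. This set is nonempty, so $u\in An(v)$.

We check that $u$ is joined in $M_G(An(v))$ to every $w\in Fa(v)$.

- If $w=v$, then $v$ has a child in $S\setminus\{v\}$, which is also a child of $u$.
- If $w\in W\setminus\{v\}$, then $w\in B\setminus\{v\}$, so $u\to w$.
- If $w\notin W\cup P$, then $u$ and $w$ have a common child in $Pa(v)$, as $E_1$ fails.
- If $w\in P\setminus Q$, then $w$ has a child in $B\setminus\{v\}$, which is also a child of $u$.
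- If $w\in Q$, then $u,w\in Fa(y(w))$.

Adding $u\to v$ thus changes neither the ancestor relation nor $M_G(An(v))$, and Lemma 2 proves the claim.

Consequently, a choice with the most edges among those giving a certain class lies in $E_1\cup E_2\cup E_3$. Summing over the at most $2^{\ell^2}$ graphs $G[W]$, we may take $\pi=2^{1-\ell^2}$ in Lemma 4. ∎

Thin nodes are the remaining obstacle. Such a node saves only one bit for each node that we peel off, whereas Lemma 4 loses $\ell^2/2$ bits. We therefore keep track of thin nodes over many rounds of peeling. Let $\beta_n$ be the weight of the family of all graphs on $n$ nodes that have no sink.

**Theorem 3.** *There is a constant $\kappa>0$ such that, for all sufficiently large $n$,*
$$\beta_n\le2^{-\kappa\log^2n}\max_{m<n}f_m.$$

*Proof.* Let $F=\max_{m<n}f_m$ and $L=h/1100$.

A *mark* is a triple $(z,R,q)$, with $z\in V$, $R\subseteq V$ and $q\le h^7$, whose *value*
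$$q/h-1-h^2|R|$$
is positive. In particular $q>h$. A graph *respects* the mark if $z$, and each child of $z$ outside $R$, has more than $q$ descendants. A *marking* $\mathcal M$ is a set of at most $\lfloor h\rfloor$ marks with distinct nodes $z$. Its value $\mathrm{val}(\mathcal M)$ is the sum of their values, and is at most $h^7$.

Let $\mathcal G(\mathcal M)$ be the family of graphs on $V$ that respect all the marks. Put
$$\Phi_m=F\big(1+2^{\,h^7-(m-n/2)/h}\big).$$
We prove by induction on $m=|V|<n$ that
$$\mathrm{wt}(\mathcal G(\mathcal M))\le\Phi_m2^{-\mathrm{val}(\mathcal M)}.\tag{3}$$
This is trivial if $m\le n/2$ or $\mathcal M$ is empty.

Let $n/2<m\le n$, and assume (3) for fewer nodes. Steps 1 and 2 below also cover $m=n$ and the empty marking. Write $\mathcal G=\mathcal G(\mathcal M)$, $k=|\mathcal M|$ and $K=\Phi_m2^{-\mathrm{val}(\mathcal M)}$, and let $X$ be the set of marked nodes.

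*Step 1: peeling a marking.* Let $W$ be final in $G\in\mathcal G$, with $|W|=\ell\ge1$. Replace each mark by $(z,R\setminus W,q-\ell)$, and drop it if its value is no longer positive. A node with more than $q>\ell$ descendants lies outside $W$ and has more than $q-\ell$ descendants in $G-W$. So $G-W$ respects the new marking.

The new value is at least $\mathrm{val}(\mathcal M)-k\ell/h$, plus $h^2$ if $W$ meets one of the sets $R$. Also $\Phi_{m-\ell}\le2^{\ell/h}\Phi_m$. Therefore
$$\mathrm{wt}(\mathcal G-W)\le2^{(k+1)\ell/h}K\le4^\ell K,\tag{4}$$
with an extra factor $2^{-h^2}$ if $W$ meets some $R$. In particular $\mathcal G$ is $K$-bounded.

Note also that if $\ell\le h$ and $W$ meets no $R$, then no node of $X$ lies in $W$ or has a child in $W$.

*Step 2: members without a sink.* By Lemmas 8 and 10, after discarding weight $2^{-L^2/3}K$ we may assume that each such member has a final set $W$ of size $\ell\in[L,h/100]$. Fix $\ell$, and assign each member to the first case that applies.

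(a) $W$ meets some $R$. Apply Lemma 4 with $\pi=1$ and $\omega=2^{-h^2}K$.

(b) $k=\lfloor h\rfloor$. No marked node has a child in $W$. Apply Lemma 4 with $\pi=2^{-k\ell}\le2^{-\ell^2}$ and $\omega=K$.

(c) $G-W$ has a thin node $z\notin X$. Let $R$ be its set of shallow children in $G-W$. Then $G-W$ also respects $(z,R,h^7)$, whose value is at least $h^6-1-h^5$. Since $k<\lfloor h\rfloor$, this mark can be added to the marking from Step 1. There are at most $2^{2h^4}$ choices of $(z,R)$. By (3), we can apply Lemma 4 with $\pi=1$ and $\omega=2^{-h^2}K$.

(d) Otherwise, Lemma 11 applies.

Each case has weight at most $2^{-\ell^2/6}K$. Summing over $\ell$, the members without a sink have weight at most $2^{-L^2/7}K$.

*Step 3: members with a sink.* Let $k\ge1$, and peel off a sink $x$. If $x$ lies in no $R$, it has at most $2^{m-1-k}$ possible parent sets. If $x$ lies in some $R$, it has at most $2^{m-1}$, but (4) gains the factor $2^{-h^2}\le2^{-k}$. Since $m2^{m-1}\Lambda_{m-1}/\Lambda_m=\rho$, Lemma 3 bounds the weight of these members by
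$$\rho\,2^{(k+1)/h-k}K\le0.8K.$$

Steps 2 and 3 prove (3). Finally, apply Step 2 with $m=n$ and the empty marking. Here $K=\Phi_n\le2F$, so $\beta_n\le2^{1-L^2/7}F$. ∎

## 4 Analysis of Markov Equivalence Classes

We now use Theorem 3 to count the classes. We then describe a typical class and compare it with the class of a typical graph. Call a sequence *negligible* if it is $O(2^{-\kappa\log^2n})$ for some $\kappa>0$. Tail sums of a negligible sequence are negligible.

### 4.1 The Number of Classes

**Corollary 1.** *The sequence $f_n$ is bounded, and $\beta_n$ is negligible.*

To obtain a limit, we need sinks that are shared by a whole class. A node is a *firm sink* of a class if it is a sink in every member. A class is *irreducible* if it has no firm sink. A *sink set* of a class is a set of nodes, possibly empty, that are all sinks in some one member. Let $r_n$ be the number of pairs consisting of an irreducible class on $n$ nodes and one of its sink sets.

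**Lemma 12.** *The sequence $r_n/\Lambda_n$ is negligible.*

**Theorem 4.** *Let $e_j=\sum_{k=0}^j(-1)^k\binom jk2^{k(j-k)}c_{j-k}$. The series $\lambda=\sum_{j\ge0}e_j/\Lambda_j$ converges absolutely, and*
$$\lim_{n\to\infty}\frac{c_n}{a_n}=\lambda>0.$$

Feedback thus adds only $O(1)$ bits to the logarithm of the number of classes. The next result shows that this contribution does not tend to zero.

**Theorem 5.** *The ratio $c_n/d_n$ converges to a finite limit, which is at least $1+\rho^4/512$.*

### 4.2 A Typical Class

**Theorem 6.** *There are constants $A,\kappa>0$ such that the following holds for all $n,t\ge1$. With probability at least $1-A2^{-\kappa\log^2t}$, a uniformly random class on $n$ nodes has a set $U$ of at most $t$ nodes such that:*

1. *in every member, $An(U)=U$ and all cycles lie in $U$;*
2. *each node outside $U$ has the same parents in all members.*

*Such a class has at most $2^{t^2}$ members.*

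### 4.3 A Typical Graph

Although a typical class is small, Theorem 4 shows that the average class has $2^{n^2/2-O(n\log n)}$ members. Paths of length 2 explain the discrepancy.

**Theorem 7.** *With probability at least $1-2n^2(3/4)^{n-2}$, a uniformly random graph on $n$ nodes has no d-separation at all. The expected size of its class is therefore $(1-o(1))2^{n(n-1)}$.*

## 5 Conclusion

We determined the asymptotic number of Markov equivalence classes of directed graphs with cycles. Allowing cycles multiplies the number of graphs by $2^{n^2/2-o(n^2)}$, but multiplies the number of classes only by a constant. In a typical class, feedback occurs only among a bounded number of initial nodes, where there are too few paths of length 2 to conceal it. Our estimates are asymptotic and their constants are large, so they give no useful numerical upper bound on $\lambda$. Computing $\lambda$ remains open.

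## Appendix: Proofs

**Proof of Lemma 2.** A set $A=An(\{x,y\}\cup Z)$ either misses $S$ or contains $An(S)$. In the first case, its nodes have the same parents in both graphs. In the second, $M(A)=M(An(S))\cup M(A\setminus S)$ in both graphs. Either way $M_G(A)=M_{G'}(A)$, and Theorem 1 applies. ∎

**Proof of Lemma 3.** Fix $x,y,Z$. Put
$$R=An(\{x,y\}\cup Z)\cap W,\qquad U=(\{x,y\}\cup Z\cup Pa(R))\setminus W.$$
Directed paths starting in $W$ stay in $W$, so $R$, $U$ and $M(R)$ are the same in both graphs. The moral graph in Theorem 1 is $M(R)\cup M(An(U))$.

The set $R\cup U$ contains $x$, $y$, $Z$ and the endpoints of all edges of $M(R)$. Cut a walk from $x$ to $y$ at its visits to $R\cup U$. Each piece is either an edge of $M(R)$, or a walk in $M(An(U))$ between nodes $a,b\in U$ with interior outside $U$. For $a\ne b$, a piece of the second kind exists iff $U\setminus\{a,b\}$ does not d-separate $a$ and $b$ in the graph induced on $V\setminus W$. This condition is the same for $G$ and $G'$. So a walk avoiding $Z$ exists for one graph iff it exists for the other. ∎

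**Proof of Lemma 5.** Call a row *short* if it has at most $s/100$ elements. There are at most $2^{0.081s}$ short rows. Let $r=\lceil0.9s\rceil$. The number of assignments in which at least $r$ nodes of $P$ have short rows is at most
$$\big(|P|2^{-0.919s}\big)^r\,2^{sN}\le2^{sN-0.82s^2}.$$

Now fix the rows of $P$, with fewer than $r$ of them short, and let $u\notin P$. At most $|P|2^{0.99s}$ choices of $T(u)$ are disjoint from some row of $P$ that is not short. The other choices give at most $2^{0.9s}$ different sets $\{w\in P:T(w)\cap T(u)=\emptyset\}$. So this set takes at most $2^{0.995s}$ values. The number of such profiles is at most $2^{sN-0.005s(N-|P|)}\le2^{sN-s^2}$. Adding the two bounds proves the lemma. ∎

**Proof of Lemma 6.** First let $s\le N/400$. Let $T(u)$ be the set of indices of the cliques containing $u$. The non-edges are the pairs with disjoint rows. The number of assignments with $3s$ disjoint non-edges is at most
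$$N^{6s}(3/4)^{3s^2}2^{sN}\le2^{sN-s^2},$$
where we used $\log N\le\sqrt s$. In every other graph, some set $P$ of $6s$ nodes meets all non-edges. The graph is then determined by $P$ and the $P$-profile. By Lemma 5, there are at most $N^{6s}2^{sN-0.8s^2}\le2^{sN-0.7s^2}$ such graphs.

Now let $s>N/400$. Fix $\varepsilon\in(0,1/2)$ with $400^2H(\varepsilon)\le0.01$. Let $e(X,Y)$ count the ordered non-edges in $X\times Y$. The weak regularity lemma [4] gives a partition $V_1,\dots,V_p$, with $p$ bounded in terms of $\varepsilon$, such that for all $X,Y$,
$$\Big|e(X,Y)-\sum_{i,j}\frac{e(V_i,V_j)}{|V_i||V_j|}\,|X\cap V_i|\,|Y\cap V_j|\Big|\le\varepsilon^3N^2.$$
For a clique $I$, let $U(I)$ be the union of the parts with $|I\cap V_i|\ge\varepsilon|V_i|$. Then $|I\setminus U(I)|\le\varepsilon N$. Taking $X=Y=I$ gives $e(U(I),U(I))\le\varepsilon N^2$.

Suppose that $|U(I)|\ge N-3s/4$ for one of the $s$ cliques. We specify $U(I)$ and the non-edges inside it with $N+H(\varepsilon)N^2$ bits. The number of remaining pairs is at most
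$$\frac{N^2-(N-3s/4)^2}{2}=\frac{3sN}4-\frac{9s^2}{32}\le sN-\frac{17}{32}s^2.$$

Otherwise, we specify the partition with $O(N)$ bits. We then specify each clique through $U(I)$, $I\cap U(I)$ and $I\setminus U(I)$, which takes at most $p+N-3s/4+H(\varepsilon)N$ bits.

In both cases the total is at most $sN-\frac{17}{32}s^2+0.01s^2+O(N)$ bits. Since $\frac{17}{32}-0.01>0.52$, the lemma follows. ∎

**Proof of Corollary 1.** Delete sinks from a graph until none is left, and call the remainder its *core*. The core may be empty, and $\beta_0=1$. The deleted nodes form a final set and induce a DAG. By Lemma 3 and (1), the graphs on $n$ nodes with a core of size $j$ have weight at most $\beta_j\alpha_{n-j}$.

Let $\bar\alpha=\sup_n\alpha_n$. Choose $n_1$ such that Theorem 3 holds from $n_1$ on and $\bar\alpha\sum_{j\ge n_1}2^{-\kappa\log^2j}\le1/2$. Then
$$f_n\le\bar\alpha\sum_{j<n_1}\beta_j+\tfrac12\max_{m<n}f_m.$$
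By induction $f_n$ is bounded. Theorem 3 then shows that $\beta_n$ is negligible. ∎

**Proof of Lemma 12.** Call a class on $m$ nodes *crowded* if some node is inseparable from all but at most $m/100$ of the others. Let $\gamma_m$ be the weight of the crowded classes. We first show that $\gamma_m$ is negligible.

Graphs with a core of size $j>m/100$ have negligible total weight, so let $j\le m/100$. The core contains all cycles and their ancestors. By Lemma 1, an inseparable pair that is not contained in the core is therefore joined by an edge.

Specify the node set and the class of the core, a topological order of the other nodes, and one bit for each pair not contained in the core, recording whether it is an edge. These data determine the class, and there are $\beta_j\rho^{m-j}\Lambda_m$ choices. For large $m$, each node lies in at least $0.99m$ of these pairs. In a crowded class, some node has at most $m/100$ non-edges among them. This holds for a fraction at most $m2^{(0.081-0.99)m}$ of the choices. Since $\rho<2^{0.6}$, the total weight is at most $m2^{-0.3m}\sum_j\beta_j$. So $\gamma_m$ is negligible.

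Now take an irreducible class with a sink set $J$ of size $k\ge1$, realized by a member $G$. Let $v$ be the first node of $J$. Some other member $G'$ has an edge $v\to w$. The nodes $v,w$ are inseparable, so $w\in Pa_G(v)$.

We claim that every other $u\in Pa_G(v)$ is inseparable from $w$. If not, Lemma 1 applied to $G'$ gives a separating set for $u,w$ that contains $v$. This is impossible, because $u\to v\leftarrow w$ in $G$.

By Lemma 1, inseparability of nodes outside $J$ depends only on the class of $G-J$. If that class is not crowded, then $Pa_G(v)$ is restricted to a fraction at most $n2^{-(n-k)/100}$ of the subsets of $V\setminus J$. By Lemma 3 and (1), the number of pairs with $J\neq\emptyset$, divided by $\Lambda_n$, is at most
$$\sum_{k=1}^n\frac{\gamma_{n-k}+n2^{-(n-k)/100}f_{n-k}}{\Lambda_k}.$$
Splitting the sum at $k=n/2$ shows that it is negligible.

Finally, consider the pairs with $J=\emptyset$. An irreducible class either has a nonempty sink set and was just counted, or is counted by $\beta_n$. ∎

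**Proof of Theorem 4.** A class with a sink set $J$ determines the class on $V\setminus J$ and, by Lemma 1, the parents of each node of $J$. Conversely, these data can be chosen freely, and they determine the class by Lemma 3. So exactly $\binom nk2^{k(n-k)}c_{n-k}$ pairs consist of a class and a sink set of size $k$. Hence
$$e_n=\sum_{\text{classes}}\ \sum_{\text{sink sets }J}(-1)^{|J|}.$$
If a class has a firm sink $v$, then adding or removing $v$ pairs up its sink sets, and the inner sum is zero. Thus $|e_n|\le r_n$, and Lemma 12 gives absolute convergence.

By the definition of $e_n$, we have the formal identity
$$\phi(x)\sum_n\frac{c_nx^n}{n!\,2^{\binom n2}}=\sum_n\frac{e_nx^n}{n!\,2^{\binom n2}}.$$
Dividing by $\phi$ and using Theorem 2(i) gives $f_n=\sum_{j\le n}(e_j/\Lambda_j)\,\alpha_{n-j}$. By dominated convergence, $c_n/a_n=f_n/\alpha_n\to\lambda$. Since $c_n\ge d_n$, Theorem 2(ii) gives $\lambda>0$. ∎

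**Proof of Theorem 5.** The limit exists and is finite by Theorems 2 and 4. For the lower bound, take a directed 4-cycle on a set $Q$, any DAG on $V\setminus Q$, and any edges from $Q$ to $V\setminus Q$. Each node of $Q$ has only one parent. So in these graphs, as in DAGs, the inseparable pairs are exactly the adjacent ones.

The set $Q$ is a chordless 4-cycle in which each diagonal pair is d-separated by a set containing the other two nodes. A chordless 4-cycle that is not directed has a collider, and so lacks this property. Hence the class contains no DAG, and it determines $Q$.

The class also determines the undirected cycle on $Q$, for which there are three choices, and the edges leaving $Q$. It determines the class of the DAG too: by Theorem 1, $Z$ d-separates two nodes in the DAG iff $Z\cup Q$ does so in the whole graph. By (1) and Theorem 2,
$$c_n-d_n\ge3\binom n42^{4(n-4)}d_{n-4}=\Big(\frac3{\Lambda_4}+o(1)\Big)d_n,$$
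and $3/\Lambda_4=\rho^4/512$. ∎

**Proof of Theorem 6.** Let $v$ be a firm sink of a class. By Lemmas 1 and 3, the members of the class are exactly the members of one class on $V\setminus\{v\}$, with $v$ attached to a fixed parent set. Remove firm sinks one at a time until an irreducible class on a set $U$ remains. This set has properties 1 and 2.

There are at most $r_j$ irreducible classes on a given set of $j$ nodes. By Lemma 3 and (1), at most $(r_j/\Lambda_j)\,\alpha_{n-j}\Lambda_n$ classes have $|U|=j$. The fraction of classes with $|U|>t$ is therefore at most
$$\frac{\sup_i\alpha_i}{f_n}\sum_{j>t}\frac{r_j}{\Lambda_j}.$$
Theorem 4 gives $\inf_nf_n>0$, and Lemma 12 bounds the sum. The members of the class differ only inside $U$, which gives the bound on its size. ∎

**Proof of Theorem 7.** For fixed $x\ne y$, the $n-2$ paths $x\to v\to y$ occur independently, each with probability $1/4$. The same holds for the paths $x\to v\leftarrow y$. By a union bound, with the stated probability the graph is strongly connected and every pair has a common child. By Lemma 1, all pairs are then inseparable. All such graphs lie in one class, which thus contains a $1-o(1)$ fraction of the $2^{n(n-1)}$ graphs. ∎
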